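# Online Learning: The Tail of Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the smallest probability of large regret that a randomized learner can guarantee in binary prediction, a quantity introduced by Rakhlin, Sridharan and Tewari. Known guarantees add a complexity term of order $\sqrt T$ to the confidence term $\sqrt{TL/2}$, where $L=\log(1/\delta)$. We show that for every learnable class the coefficient of the complexity term tends to zero with $\delta$. The reason is that the upper tail of regret is governed by the *lower* tail of the sequential Rademacher process. For two experts we compute the value exactly at every horizon and find the Kolmogorov–Smirnov law. For three experts the coefficient is of order $\log L/\sqrt L$. For $N\ge4$ experts it is of order $(16^N/L)^{1/6}$ once $L\ge 2\cdot16^N$.

## 1 Introduction

Besides the usual value of an online game, Rakhlin, Sridharan and Tewari [1, Section 6] define a value *in probability*: the minimax chance that the realized regret exceeds a threshold. They bound it through the upper tail of a sequential Rademacher process. The present paper asks what this value actually is, in the basic case of binary prediction.

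For a class of Littlestone dimension $d$, the best guarantee known to us combines the optimal expected regret [2] with the Hoeffding–Azuma inequality [3, Chapter 4]. With probability $1-\delta$,

$$R_T\le C\sqrt{dT}+\sqrt{(T/2)\log(1/\delta)}.\tag{1}$$

The first term pays for the richness of the class, and the second for the learner's own coin flips. Each is needed on its own. *Does the learner have to pay for both at once?*

Exact minimax analysis has concentrated on expected regret, from Cover's solution for two experts [4] to work on three and five experts [5, 6]. To our knowledge, the minimax tail has not been determined even for two experts. Let $Q_T(\delta)$ be the smallest $r$ for which the learner can ensure $\mathbb P(R_T>r)\le\delta$. Put $L=\log(1/\delta)$ and write

$$Q_T(\delta)=\sqrt T\,\big(\sqrt{L/2}+\Delta\big).$$

Inequality (1) says that $\Delta=O(\sqrt d)$. Letting $T\to\infty$ first, we obtain the following.

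| Class | Range | $\Delta$ |
|---|---|---|
| Two experts | every $\delta$ | $0$ |
| Three experts | $L\to\infty$ | $(1+o(1))\log L/\sqrt{8L}$ |
| $N\ge4$ experts | $L\ge2\cdot16^N$ | $\Theta\big((16^N/L)^{1/6}\big)$ |
| $N$ experts, $N$ large | $2\log N\le L\le15^N$ | $\Theta(\sqrt{\log N})$ |
| Littlestone dimension $d<\infty$ | $L\to\infty$ | $O_d(L^{-c(d)})$, with $c(d)>0$ |

The constants in $\Theta(\cdot)$ are absolute. The work falls into three parts.

- We bound the tail of regret by a binomial tail *divided by a small-ball probability* of the sequential Rademacher process. For exponential moments the bound is an identity. A small-ball estimate for Littlestone classes then gives the last row of the table.
- We solve the two-expert game exactly and use it as an endgame, which turns small-ball estimates into lower bounds for other classes.
- We apply these tools to $N$ experts. The answer changes form at $N=3$ and again at $N=4$. For large $N$, the additive form of (1) is correct up to constants until $\delta$ is doubly exponentially small in $N$.

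The exposition moves from general to specific. Section 2 defines the game, Sections 3 and 4 give upper and lower bounds, and Section 5 treats experts. The longest proof is in the Appendix.

## 2 The Setting

Let $\mathcal H\subseteq\{\pm1\}^{\mathcal Z}$ contain at least two hypotheses. On round $t=1,\dots,T$,

- the adversary shows a point $z_t\in\mathcal Z$;
- the learner announces a probability $q_t$;
- the adversary picks a label $y_t\in\{\pm1\}$;
- the learner draws a guess $\hat y_t\in\{\pm1\}$, equal to $+1$ with probability $q_t$.

Both sides see all past moves. This is the game of [1] with learner's moves $\{\pm1\}^{\mathcal Z}$, zero-one loss, and constant departure mappings with values in $\mathcal H$. Its shattering dimension $\mathrm{Sdim}(\mathcal H)$ is the Littlestone dimension [7], and the game is learnable exactly when this is finite [8].

The *score* of $h$ after $t$ rounds is $\sum_{i\le t}y_ih(z_i)$. Let $M_t$ be the largest score, and let $S_t=-\sum_{i\le t}y_i\hat y_i$. The learner's number of mistakes, minus that of the best hypothesis, is

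$$R_T=(S_T+M_T)/2 .$$

As in the last appendix of [1], a function $\Gamma$ defines a value

$$\mathcal V^\Gamma_T=\sup_{z_1}\inf_{q_1}\max_{y_1}\mathbb E_{\hat y_1}\cdots\sup_{z_T}\inf_{q_T}\max_{y_T}\mathbb E_{\hat y_T}\,\Gamma(R_T).$$

We write $\mathcal V_T(r)$ when $\Gamma(x)=\mathbf 1\{x\ge r\}$. Up to normalization, this is the value in probability of [1]. Its *excess* over the Hoeffding exponent is

$$\mathcal E_T(\theta)=2\theta^2+\log\mathcal V_T(\theta\sqrt T).$$

**Example ($N$ experts).** Take $\mathcal Z=\{\pm1\}^N$ and let $\mathcal H$ consist of the $N$ coordinate functions.

**Notation.** A tree $\mathbf z$ selects $z_t$ as a function of $y_1,\dots,y_{t-1}$. The symbols $\mathbb E_{\mathbf z}$ and $\mathbb P_{\mathbf z}$ refer to independent fair labels on this tree. Thus $\sup_{\mathbf z}\mathbb E_{\mathbf z}M_T$ is the unnormalized sequential Rademacher complexity. Let $W_t$ be a simple random walk, and let $p_t(x)=\mathbb P(W_t=x)$. Under fair labels, $S_t$ has the law of $W_t$ whatever the learner does. "For large $T$" means above a threshold that may depend on the class and on $\theta$.

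## 3 General Upper Bounds

### 3.1 A Ratio Inequality

**Theorem 1.** *Let $\Gamma\ge0$ be nondecreasing. Suppose $a,b:\mathbb Z\to[0,\infty)$ satisfy $\Gamma((s+m)/2)\,b(m)\le a(s)$ for all $s,m$. Then*

$$\mathcal V_T^\Gamma\cdot\inf_{\mathbf z}\mathbb E_{\mathbf z}\,b(M_T)\le\mathbb E\,a(W_T).$$

*Proof.* Let $\omega$ be a sequence of $t$ labeled points, and let $v(\omega,s)$ be the value of the remaining game when $S_t=s$. Let $B(\omega)$ be the infimum of the expectation of $b(M_T)$ over trees continuing $\omega$, with fair future labels. Put $A_t(s)=\mathbb E\,a(s+W_{T-t})$. We show by backward induction that $v(\omega,s)B(\omega)\le A_t(s)$. For $t=T$ this is the hypothesis.

Fix $z$, and let $\omega_\pm$ be $\omega$ followed by $(z,\pm1)$. If the learner announces $q$, the two labels give the payoffs

$$g_+(q)=q\,v(\omega_+,s-1)+(1-q)\,v(\omega_+,s+1),$$
$$g_-(q)=q\,v(\omega_-,s+1)+(1-q)\,v(\omega_-,s-1).$$

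Changing one label changes $M_T$ by at most $2$, so $v(\omega_\pm,s-1)\le v(\omega_\mp,s+1)$. Hence $g_+(1)\le g_-(1)$ and $g_+(0)\ge g_-(0)$, and some $q$ gives both payoffs the same value $w_z$. By induction,

$$w_zB(\omega_+)\le qA_{t+1}(s-1)+(1-q)A_{t+1}(s+1),$$
$$w_zB(\omega_-)\le qA_{t+1}(s+1)+(1-q)A_{t+1}(s-1).$$

Averaging gives $w_zB(\omega)\le A_t(s)$, because $B(\omega)\le\frac12(B(\omega_+)+B(\omega_-))$. Finally, $v(\omega,s)\le\sup_zw_z$. ∎

**Corollary 2.** *For all real $r,x$,*

$$\mathcal V_T(r)\cdot\inf_{\mathbf z}\mathbb P_{\mathbf z}(M_T\le x)\le\mathbb P(W_T\ge2r-x).\tag{2}$$

*For $\Gamma(x)=e^{2\lambda x}$ with $\lambda>0$,*

$$\mathcal V_T^\Gamma=\frac{\cosh^T\lambda}{\inf_{\mathbf z}\mathbb E_{\mathbf z}e^{-\lambda M_T}}.\tag{3}$$

*Consequently, for $\theta>0$,*

$$\mathcal E_T(\theta)\le-\log\inf_{\mathbf z}\mathbb E_{\mathbf z}\,e^{-2\theta M_T/\sqrt T}.\tag{4}$$

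*Proof.* For (2), take $b(m)=\mathbf 1\{m\le x\}$ and $a(s)=\mathbf 1\{s\ge2r-x\}$. For the upper bound in (3), take $b(m)=e^{-\lambda m}$ and $a(s)=e^{\lambda s}$.

For the lower bound, the adversary fixes a tree and draws the labels with density proportional to $e^{-\lambda M_T}$. Every learner then has $\mathbb Ee^{\lambda(S_T+M_T)}=\mathbb Ee^{\lambda W_T}/\mathbb E_{\mathbf z}e^{-\lambda M_T}$.

Markov's inequality with $\lambda=2\theta/\sqrt T$, together with $\cosh\lambda\le e^{\lambda^2/2}$, gives (4). ∎

**Discussion of Theorem 1 and Corollary 2.**

- As $\lambda\to0$, identity (3) becomes the known formula $\frac12\sup_{\mathbf z}\mathbb E_{\mathbf z}M_T$ for minimax expected regret, which goes back to Cover [4]. The equalizing distribution is analogous to Shtarkov's [9], and (2) has the shape of Talagrand's product inequalities [10].
- Applying Jensen's inequality to (4) gives the classical additive estimate
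$$\mathcal E_T(\theta)\le2\theta\,\sup_{\mathbf z}\mathbb E_{\mathbf z}M_T/\sqrt T.\tag{5}$$
This step is wasteful when $\theta$ is large. The expectation in (4) is then dominated by the paths on which *no* hypothesis scores well.

### 3.2 Classes of Finite Shattering Dimension

For every learnable class, those paths are likely enough to make the excess sublinear in $\theta$.

**Theorem 3.** *For every $d$ there are $c,C>0$ such that every class with $\mathrm{Sdim}(\mathcal H)\le d$ satisfies*

$$\mathcal E_T(\theta)\le C\theta^{1-c}\qquad\text{whenever }4\le\theta\le\sqrt T/2 .$$

The proof is in the Appendix. Its main step shows that a martingale of distributions on $\mathcal H$ accumulates little variance at points where its vote is nearly tied.

## 4 Techniques for Lower Bounds

### 4.1 An Exact Endgame

Consider two experts and the event $R_T\ge m$, for an integer $m$. The *slack* of an expert is $m$ minus the learner's current regret against that expert. Once a slack is nonpositive, the adversary wins by labeling according to that expert.

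**Lemma 4.** *Suppose $n$ rounds remain and the slacks are $u,v\ge1$. Let $k\in\{n,n+1\}$ have the parity of $u+v$. The value of the position is*

$$G=\frac{p_k(u+v)}{p_k(v-u)},\qquad\text{with }0/0=0 .$$

*The adversary attains it using only points where the experts disagree.*

*Proof.* We use induction on $n$. For $n=0$ both sides vanish. Let $n\ge1$, and put $w=u+v$ and $x=v-u$.

Suppose the experts disagree. If expert 1 is right, following expert 1 leads to $(u,v+1)$ and following expert 2 leads to $(u-1,v)$. If expert 2 is right, the corresponding positions are $(u,v-1)$ and $(u+1,v)$. In all cases $k$ drops by one.

If $w\ge k+2$, then $G=0$. The learner follows an expert with the smaller slack. Since $w\ge3$, both slacks stay positive, and the next position again has value $0$.

If $w\le k$, then $|x|\le k-2$, so all denominators at the next step are positive. The formula is also valid at a next position with a zero slack, where it gives $1$. We use the identity

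$$p_{k-1}(j\pm1)=(1\mp j/k)\,p_k(j).$$

If the learner follows expert 1 with probability $q$, the two labels give the payoffs

$$G\cdot\frac{k-(2q-1)w}{k-x}\qquad\text{and}\qquad G\cdot\frac{k+(2q-1)w}{k+x}.\tag{6}$$

One decreases in $q$, the other increases, and both equal $G$ at $q=v/(u+v)$.

If the experts agree, the learner follows them, and only $n$ changes. This does not help the adversary. When nonzero, $G$ is the product of $(k-j)/(k+j+2)$ over $j=|x|,|x|+2,\dots,w-2$, which increases with $k$. ∎

### 4.2 From Small Balls to Large Regret

Let $M^{(2)}_t$ be the largest average score of two distinct hypotheses. The adversary can preserve this average by presenting a point that separates the pair. The next result is a counterpart of (4) for this quantity.

**Proposition 5.** *Fix $\theta,\alpha>0$. For large $T$ the following holds. Let $\mathbf z$ be any tree of depth $n=\lfloor T/2\rfloor$ with $M^{(2)}_n\ge0$ on all paths, and put $\psi=\min\{M_n^{(2)}/\sqrt T,\alpha\}$. Then*

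$$\mathcal E_T(\theta)\ge-\log\mathbb E_{\mathbf z}e^{-2\theta\psi}-\alpha^2-\log3 .$$

*Proof.* The adversary plays $\mathbf z$, drawing the labels with density proportional to $e^{-2\theta\psi}$. It then plays the endgame on the best pair, with $m=\lceil\theta\sqrt T\rceil$.

The two slacks sum to $w=2m-S_n-M^{(2)}_n$. If both are positive, Lemma 4 and the local limit theorem show that the endgame has value at least

$$p_k(w)/\max_xp_k(x)=e^{-w^2/T}+o(1),$$

uniformly in $w$. Otherwise its value is $1$. Put $\xi=S_n/\sqrt T$. Since $M_n^{(2)}\ge\psi\sqrt T$, in both cases the value is at least $e^{-(2\theta-\xi-\psi)^2}-o(1)$. Against any learner, the adversary therefore wins with probability at least

$$\frac{\mathbb E_{\mathbf z}\exp\{-2\theta\psi-(2\theta-\xi-\psi)^2\}}{\mathbb E_{\mathbf z}e^{-2\theta\psi}}-o(1).$$

The exponent equals $-(2\theta-\xi)^2+2\psi(\theta-\xi)-\psi^2$. On the event $\xi\le\theta$, this is at least $-(2\theta-\xi)^2-\alpha^2$. Under fair labels $\xi$ has the law of $W_n/\sqrt T$, so

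$$\mathbb E_{\mathbf z}\big[e^{-(2\theta-\xi)^2};\,\xi\le\theta\big]\to\frac1{\sqrt\pi}\int_{-\infty}^\theta e^{-s^2-(2\theta-s)^2}ds=\frac{e^{-2\theta^2}}{2\sqrt2}.$$

Since $2\sqrt2<3$ and the denominator is at most $1$, the error terms are absorbed. ∎

Good trees can be built from strategies in a deterministic balancing game of the kind introduced by Spencer [11].

**Definition 1.** A class *forces $D$ in $n$ steps* if there is a rule for choosing points from earlier labels with two properties. For every label sequence, it stops after at most $n$ steps with $M^{(2)}\ge D$. It also keeps $M^{(2)}\ge0$ throughout, even if the latest label is replaced by any number in $[-1,1]$.

**Lemma 6.** *Suppose $\mathcal H$ forces $D>0$ in $n$ steps. Let $\theta>0$ and*

$$\alpha=\min\big\{(D^2/16\theta)^{1/3},\ D/\sqrt{8n}\big\}.$$

*Then $\mathcal E_T(\theta)\ge2\theta\alpha-\alpha^2-\log6$ for large $T$.*

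*Proof.* Put $\rho=\alpha/D$ and $r=\lceil\rho\sqrt T\rceil$. Simulate each step of the rule by repeating its point until the new labels sum to $\pm r$, and report the sign of that sum to the rule. When the rule stops, keep presenting a point that separates the best pair. Then $M^{(2)}\ge0$ always, and $M^{(2)}\ge rD\ge\alpha\sqrt T$ once the rule has stopped.

Under fair labels, the durations of the steps are independent copies of the exit time $\tau$ of $W$ from $(-r,r)$. The martingale $\cos(\pi W_t/3r)/\cos^t(\pi/3r)$ gives $\mathbb E\cos^{-\tau}(\pi/3r)\le2$. So the probability that the rule has not stopped by time $\lfloor T/2\rfloor$ is at most

$$2^n\cos^{\lfloor T/2\rfloor}(\pi/3r)\ \longrightarrow\ 2^ne^{-\pi^2/(36\rho^2)}<e^{\,n-1/(4\rho^2)}.$$

By the choice of $\alpha$, both $n$ and $2\theta\alpha$ are at most $1/(8\rho^2)$. Hence this probability is at most $e^{-2\theta\alpha}$ for large $T$, and $\mathbb E_{\mathbf z}e^{-2\theta\psi}\le2e^{-2\theta\alpha}$. Apply Proposition 5. ∎

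**Corollary 7.** *If $\mathrm{Sdim}(\mathcal H)\ge2$, then $\mathcal E_T(\theta)\ge c\,\theta^{2/3}$ for $\theta\ge\theta_0$ and large $T$, with absolute constants $c,\theta_0>0$.*

*Proof.* The root of a shattered tree of depth two has at least two hypotheses on each side. So the class forces $1$ in one step. ∎

## 5 Examples and Comparison to Known Results

### 5.1 Two Experts

**Theorem 8.** *For two experts, every $T$, and every integer $m\ge1$,*

$$\mathcal V_T(m)=\binom{2n}{n+m}\Big/\binom{2n}{n},\qquad n=\lceil T/2\rceil .$$

*In particular, $\mathcal V_T(\theta\sqrt T)\to e^{-2\theta^2}$ for every $\theta>0$.*

*Proof.* Apply Lemma 4 with $u=v=m$, and then the local limit theorem. ∎

Cover's optimal strategy has expected regret asymptotic to $\sqrt{T/2\pi}$, so the classical guarantee is $\sqrt{T/2\pi}+\sqrt{TL/2}$. Theorem 8 removes the first term at every confidence level and shows that the second is sharp. The optimal learner follows each expert with probability inversely proportional to its slack. It follows the leader once the slacks sum to at least the number of remaining rounds plus two.

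The ratio in Theorem 8 is the Gnedenko–Korolyuk formula for the one-sided two-sample Kolmogorov–Smirnov statistic [12]. The adversary's strategy explains why. Mixing the payoffs (6) with weights $(k-x)/2k$ and $(k+x)/2k$ gives $G$ for every $q$. This equalizer deals labels from a shuffled deck that would leave the experts tied, and it stops dealing when the regret reaches $m$.

### 5.2 Three Experts

**Theorem 9.** *There are absolute constants $c,C,\theta_0>0$ such that, for three experts, $\theta\ge\theta_0$ and large $T$,*

$$c\,\theta^2e^{-2\theta^2}\le\mathcal V_T(\theta\sqrt T)\le C\,\theta^2e^{-2\theta^2}.$$

*Proof.* Unanimous points can be dropped. Following unanimous advice changes none of the three regrets and only shortens the game. A shorter game has no larger value, since the adversary can spend a spare final round labeling according to a best expert.

Up to changing the signs of both $z_t$ and $y_t$, three points remain. At the $i$-th, expert $i$ says $+1$ and the others say $-1$. Let $a_i$ be the sum of the labels seen there. The score of expert $i$ is $a_i-a_j-a_k$, where $\{i,j,k\}=\{1,2,3\}$.

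*Upper bound.* Fix an integer $x\ge0$ with the parity of $T$, and put $b_i=x+a_i$. Then $M_T\le x$ exactly when $b_1,b_2,b_3$ satisfy the three triangle inequalities. Define

$$F_n(b)=\frac2\pi\int_0^\pi\cos^n\xi\ \frac{\prod_{i=1}^3\sin((b_i+1)\xi)}{\sin\xi}\,d\xi .$$

For $b_i\ge0$, the Clebsch–Gordan identity reads

$$\frac{\sin((b_1+1)\xi)\sin((b_2+1)\xi)}{\sin\xi}=\sum_{j=|b_1-b_2|,\,|b_1-b_2|+2,\,\dots,\,b_1+b_2}\sin((j+1)\xi).$$

By orthogonality, $F_0(b)\in\{0,1\}$, and it vanishes unless the triangle inequalities hold. Also $F_n(b)=0$ if some $b_i=-1$, and for *each* $i$,

$$F_n(b)=\tfrac12\big(F_{n-1}(b+e_i)+F_{n-1}(b-e_i)\big).$$

So $F_{T-t}(b)$ is a martingale on every tree. Stopping it when some $b_i=-1$ gives $\mathbb P_{\mathbf z}(M_T\le x)\ge F_T(x,x,x)$.

Let $x/\sqrt T\to1/\theta$. By the choice of parity, the integrand is symmetric about $\pi/2$. Dominated convergence gives

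$$F_T(x,x,x)\to\frac4\pi\int_0^\infty e^{-s^2/2}\sin^3(s/\theta)\,\frac{ds}s,$$

which is asymptotic to $\sqrt{8/\pi}\,\theta^{-3}$ as $\theta\to\infty$. The right side of (2) converges to the Gaussian tail at $2\theta-1/\theta$, which is $O(\theta^{-1}e^{-2\theta^2})$. Dividing proves the upper bound.

*Lower bound.* Here $M^{(2)}=-\min_ia_i$. On each round, set aside an index with the smallest $a_i$, and present the less used of the other two points. Then $M^{(2)}$ starts at zero and never decreases. The two largest usage counts differ by at most one, so after $n=\lfloor T/2\rfloor$ rounds two points have each been used at least $(n-1)/3$ times.

The labels at the three points can be read from three independent walks. If $M^{(2)}_n\le x$, two of these walks have stayed at or above $-x$ for that many steps. By the reflection principle,

$$\mathbb P_{\mathbf z}(M_n^{(2)}\le x)\le C(x+1)^2/T .$$

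Take $\alpha=1$ in Proposition 5. For $T\ge\theta^2$,

$$\mathbb E_{\mathbf z}e^{-2\theta\psi}\le e^{-2\theta}+C\int_0^\infty2\theta e^{-2\theta s}(s+T^{-1/2})^2ds\le C'\theta^{-2},$$

and the lower bound follows. ∎

### 5.3 Four or More Experts

**Theorem 10.** *Consider $N\ge4$ experts.*

*(a) If $\theta\ge4^N$, then for large $T$,*
$$\tfrac1{25}(2^N\theta)^{2/3}\le\mathcal E_T(\theta)\le3\,(2^N\theta)^{2/3}.$$

*(b) If $N$ exceeds an absolute constant and $\sqrt{\log N}\le\theta\le3.9^N$, then for large $T$,*
$$\tfrac1{14}\theta\sqrt{\log N}\le\mathcal E_T(\theta)\le3\,\theta\sqrt{\log N}.$$

The exponential scale in $N$ is familiar from balancing games with sign vectors, as is the idea of balancing each advice pattern separately; see Bárány [13].

*Proof. Upper bounds.* Part (b) follows from (5) and $\mathbb E_{\mathbf z}M_T\le\sqrt{2T\log N}$.

For (a), there are $2^{N-1}$ advice vectors up to sign. Let $a_j$ be the signed sum of the labels at the $j$-th. Exactly one $a_j$ moves on each round. So for an integer $r\ge2$, the process

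$$\cos^{-t}(\pi/2r)\prod_j\cos(\pi a_j/2r)$$

is a martingale on every tree. Stop it when some $|a_j|=r$. This shows that all $|a_j|$ stay below $r$ with probability at least $\cos^T(\pi/2r)$. On that event, $M_T\le2^{N-1}r$. With $r=\lceil\rho\sqrt T\rceil$, inequality (4) gives

$$\mathcal E_T(\theta)\le2^N\theta\rho+\frac{\pi^2}{8\rho^2}+o(1).$$

Take $\rho=(2^N\theta)^{-1/3}$.

*Lower bounds.* Let $b\ge2$, $s\ge1$, $b+2^s\le N$ and $J=2^{b-2}$. We claim that the class forces $sJ/4$ in $sJ^2$ steps.

Give the first $b$ experts the weights $2^{-1},2^{-2},\dots,2^{-(b-1)},2^{-(b-1)}$. Their weighted advice can be any multiple of $1/J$ in $[-1,1]$. Let $x$ be their weighted score. Another $2^s$ experts start as *survivors*, and play proceeds in $s$ stages.

In each stage, half of the survivors always advise $+1$ and the other half always advise $-1$. When the labels of the stage sum to $a$, the weighted advice of the first group is set to $-a/J$. After labels $y_1,\dots,y_t$ with sum $a$, the score $x$ has changed by $(\sum_iy_i^2-a^2)/2J$, and the better half has gained $|a|$. The total change is

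$$\frac{\sum_iy_i^2}{2J}+|a|-\frac{a^2}{2J}.$$

This is nonnegative while $|a|\le J$, also when the last label is fractional. End the stage when $|a|=J$ or $t=J^2$. In either case the total change is at least $J/2$. Only the better half survives.

Some expert in the first group has score at least $x$. Pairing it with a best survivor proves the claim. Lemma 6 now applies with

$$\alpha=\min\big\{(s^2J^2/256\,\theta)^{1/3},\ \sqrt{s/128}\big\}.$$

For (a), take $s=1$ and $b=N-2$. Then $\alpha=(4^{N-8}/\theta)^{1/3}$, and $2\theta\alpha\ge0.049\,(2^N\theta)^{2/3}$. The bound follows because $(2^N\theta)^{2/3}\ge256$ and $\alpha^2+\log6<1.8$.

For (b), take $s=\lfloor\frac12\log_2N\rfloor$ and $b=N-2^s$. Then $J^2\ge4^{N-\sqrt N-2}$, so for large $N$ we have $\alpha=\sqrt{s/128}\ge\sqrt{\log N}/14$. Also $2\theta\alpha-\alpha^2-\log6\ge\theta\alpha$. ∎

### 5.4 Quantiles

The function $\mathcal V_T$ is nonincreasing. So, up to $1/\sqrt T$, the ratio $Q_T(\delta)/\sqrt T$ is the point at which $2\theta^2-\mathcal E_T(\theta)$ crosses $L$. At $\theta=\sqrt{L/2}+\Delta$ we have

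$$2\theta^2-L=2\Delta\big(\theta+\sqrt{L/2}\big).$$

Comparing this with Theorems 3, 8, 9 and 10 gives the table in Section 1. Every class under consideration contains two distinct hypotheses, so Theorem 8 also supplies a lower bound for all of them.

**Corollary 11.** *For every learnable class with at least two hypotheses,*

$$\lim_{\delta\to0}\ \limsup_{T\to\infty}\ \Big|\,Q_T(\delta)/\sqrt T-\sqrt{\tfrac12\log(1/\delta)}\,\Big|=0 .$$

We have not determined the shape of the crossover between the two parts of Theorem 10. Nor do we know the best exponent in Theorem 3, although Corollary 7 shows that $c\le1/3$ when $d\ge2$.

## Appendix: Proof of Theorem 3

By (4), it suffices to treat one tree. Restricting to its points, we may assume that $\mathcal Z$ and $\mathcal H$ are finite. Constants depend only on $d$, or on $k$ in Lemmas 12 and 13.

For a signed measure $\mu$ on $\mathcal H$, write $\mu(z)=\sum_h\mu(h)h(z)$. A *dyadic martingale* is a finite sequence of probability measures $\mu_t=\mu_{t-1}+\epsilon_t\nu_t$, with fair signs $\epsilon_t$ and predictable $\nu_t$. Note that $|\nu_t(h)|\le\mu_{t-1}(h)$. Draw $h^*$ from the last measure, so that $\mu_t$ is the conditional law of $h^*$ given $\epsilon_1,\dots,\epsilon_t$.

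Call a family $\mathcal A$ of subsets of $\mathcal H$ *$k$-learnable*, for $k\ge1$, if some deterministic online algorithm predicts the bits $\mathbf 1\{h\in A\}$ with at most $k$ mistakes, for every $h$ and every sequence from $\mathcal A$. Throughout, $0<\eta\le1$.

The first lemma chains over learners that update on random subsamples, a device from [2].

**Lemma 12.** *Let $\mathcal A$ be $k$-learnable. If $A_t\in\mathcal A\cup\{\emptyset\}$ is predictable and $\mu_{t-1}(A_t)\le\eta$, then $\tau:=\mathbb E\sum_t\nu_t(A_t)^2\le C\sqrt\eta$.*

*Proof.* Assume $\tau>0$. Put $w_t=\nu_t(A_t)^2$ and $n_j=2^j/(\eta\tau)$ for $j\ge0$. Take independent uniform variables $u_t\in[0,1]$, and call $t$ *$j$-marked* if $u_t<n_jw_t$.

If $t$ is $j$-marked, let $f_t^j=\mathbf 1_{A_t}$. Otherwise let $f_t^j(h)$ be the algorithm's prediction for $A_t$, after it has seen the earlier $j$-marked sets and their bits for $h$. Put $f_t^{-1}=0$.

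For $h^*$, the algorithm errs at no more than $k$ marked times. Whether its prediction at time $t$ is wrong is independent of $u_t$, and a time with $n_jw_t\ge1$ is marked almost surely. Therefore $\mathbb E\sum_tw_t\,\mu_{t-1}(f_t^j\ne\mathbf 1_{A_t})\le k/n_j$. It follows that, for all $j\ge0$,

$$\mathbb E\sum_tw_t\,\mu_{t-1}(f_t^j\ne f_t^{j-1})\le3k\eta\tau2^{-j}.\tag{7}$$

Fix $j$, and let $\mathcal P_t$ be the partition of $\mathcal H$ generated by the $j$-marked sets up to time $t$. Both $f_t^j$ and $f_t^{j-1}$ are constant on its cells. Put $I_t=\sum_{P\in\mathcal P_t}\nu_t(P)^2/\mu_{t-1}(P)$, omitting null cells. By Cauchy–Schwarz,

$$\nu_t(f_t^j-f_t^{j-1})^2\le\mu_{t-1}(f_t^j\ne f_t^{j-1})\,I_t .\tag{8}$$

Passing from $\mu_{t-1}$ to $\mu_t$ lowers the entropy of $\mathcal P_t$ by at least $I_t/2$ in expectation. This follows from $(1+x)\log(1+x)+(1-x)\log(1-x)\ge x^2$.

The entropy starts at zero and is replenished only at marked times. The amount added is the conditional entropy of the new bit given the old cell. This is at most the expected logarithmic loss of assigning probability $1-p$ to the algorithm's prediction. There are at most $2^j/\eta$ marked times in expectation. Taking $p=\eta2^{-j-1}$ gives

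$$\tfrac12\,\mathbb E\sum_tI_t\le k\log(2^{j+1}/\eta)+1 .\tag{9}$$

If $w_t>0$, then $f_t^j=\mathbf 1_{A_t}$ for large $j$. Telescoping in $j$, and using (7)–(9) with Cauchy–Schwarz,

$$\tau\le\sum_{j\ge0}\mathbb E\sum_t\sqrt{w_t}\,\big|\nu_t(f_t^j-f_t^{j-1})\big|\le C\sqrt{\eta\tau\log(e/\eta)}.$$

Hence $\tau\le C\eta\log(e/\eta)\le C'\sqrt\eta$. ∎

**Lemma 13.** *Let $\mathcal A$ be $k$-learnable. There is a predictable increasing sequence $K_t\subseteq\mathcal H$, of expected final size at most $C\eta^{-5}$, such that every $A\in\mathcal A$ with $\mu_{t-1}(A)>\eta$ meets $K_t$.*

*Proof.* Start an epoch at time $\sigma_0=0$. Start a new one at the first time $\sigma_j$ at which $|\mu_{\sigma_j}(A)-\mu_{\sigma_{j-1}}(A)|>\eta/2$ for some $A\in\mathcal A$.

As a set system on $\mathcal H$, the family $\mathcal A$ has VC dimension below $2^{k+1}$. So for each probability measure there are $C\eta^{-2}$ hypotheses meeting all members of $\mathcal A$ of measure at least $\eta/2$ [15]. Add such a net at the start of each epoch. It remains to show that the expected number of epochs is at most $C\eta^{-3}$.

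Let $\xi_j=\pm\mathbf 1_A$ witness the $j$-th change. If there is no such change, let $\xi_j=0$ and let $\sigma_j$ be the final time. Let $\bar\xi_j$ be the conditional mean of $\xi_j$ at time $\sigma_{j-1}$. Then

$$\mathbb E(\mu_{\sigma_j}-\mu_{\sigma_{j-1}})(\xi_j)=\mathbb E\big[\xi_j(h^*)-\bar\xi_j(h^*)\big].$$

Consequently,

$$\frac{n\eta}2\,\mathbb P(\text{at least $n$ changes})\le\mathbb E\max_h\sum_{j\le n}\big(\xi_j(h)-\bar\xi_j(h)\big)\le2\sqrt{2kn\log(en)}.$$

The last step is sequential symmetrization, followed by the finite class lemma for a zero-cover of size $(en)^k$ [1, Theorem 2, Lemma 5 and Theorem 14]. For $n=\lceil C\eta^{-3}\rceil$ the probability is at most $1/2$. The same holds conditionally from the start of any epoch, so the expected number of changes is at most $2n$. ∎

Let $\phi_\rho$ be the convex function with $\phi_\rho(0)=\phi_\rho'(0)=0$ and $\phi_\rho''=\mathbf 1_{[-\rho,\rho]}$. Define

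$$\mathrm{gap}_\phi(s,\beta)=\frac{\phi(s+\beta)+\phi(s-\beta)}2-\phi(s)=\frac{\beta^2}2\int_{-1}^1(1-|u|)\,\phi''(s+u\beta)\,du .$$

**Lemma 14.** *There is $\gamma\in(0,1]$, depending only on $d$, such that for all $\rho\in(0,1]$, all dyadic martingales and all predictable $z_t$,*

$$\mathbb E\sum_t\mathrm{gap}_{\phi_\rho}\big(\mu_{t-1}(z_t),\nu_t(z_t)\big)\le C\rho^\gamma .$$

*Proof.* The *dual dimension* of $Z\subseteq\mathcal Z$ is the Littlestone dimension of the functions $h\mapsto h(z)$, $z\in Z$. It is $-1$ if $Z$ is empty. The dual dimension of $\mathcal Z$ is bounded in terms of $d$. Indeed, the Littlestone and threshold dimensions bound each other, and thresholds are self-dual; see [14].

Let $\omega_e(\rho)$ be the supremum of the left side when the points are confined to a set of dual dimension at most $e$ and rounds may be skipped. Thus $\omega_{-1}=0$. We use induction on $e$.

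Let $Z$ have dual dimension $e\ge0$. For each $h$ there is a sign $\hat z(h)$ such that

$$Z_h=\{z\in Z:h(z)\ne\hat z(h)\}$$

has dual dimension at most $e-1$. Put $A_z^\pm=\{h:\hat z(h)=\pm1,\ h(z)=\mp1\}$. Each of the families $\{A_z^+\}$ and $\{A_z^-\}$ is $(d+1)$-learnable: predict $0$ until the first mistake, then run Littlestone's algorithm [7].

Fix $\eta\in[\rho,1]$. Call round $t$ *light* if both sets $A^\pm_{z_t}$ have $\mu_{t-1}$-measure at most $\eta$. On such a round, let $(s,\beta)=(\mu_{t-1}(z_t),\nu_t(z_t))$, and define $(\hat s,\hat\beta)$ in the same way from the function $\hat z$. Then

$$\beta-\hat\beta=2\nu_t(A^-_{z_t})-2\nu_t(A^+_{z_t}),\qquad\big|(s+u\beta)-(\hat s+u\hat\beta)\big|\le4\eta\quad(|u|\le1).$$

The integral formula for the gap gives

$$\mathrm{gap}_{\phi_\rho}(s,\beta)\le2\,\mathrm{gap}_{\phi_{\rho+4\eta}}(\hat s,\hat\beta)+(\beta-\hat\beta)^2 .$$

Since $\hat z$ is fixed, the first terms, summed over all rounds, telescope in expectation to at most $2(\rho+4\eta)$. The second terms, summed over light rounds, contribute at most $C\sqrt\eta$ by Lemma 12.

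For the other rounds, apply Lemma 13 to both families and merge the two lists. Then $z_t\in Z_h$ for some $h\in K_t$, and we charge the round to the first such $h$. Conditionally on the past when $h$ enters the list, its expected charge is at most $\omega_{e-1}(\rho)$. Thus

$$\omega_e(\rho)\le C\sqrt\eta+C\eta^{-5}\omega_{e-1}(\rho).$$

If $\omega_{e-1}(\rho)\le C\rho^\gamma$, the choice $\eta=\rho^{\gamma/6}$ gives $\omega_e(\rho)\le C'\rho^{\gamma/12}$. ∎

**Proof of Theorem 3.** We convert Lemma 14 into a potential by the extremal-function method of Pisier [16]. Set

$$\rho=(4/\theta)^{1/3},\quad\eta=\rho^\gamma,\quad\phi=\phi_\rho+\eta\phi_1,\quad\kappa=\sqrt{T/\eta},\quad\lambda=2\theta/\sqrt T\le1 .$$

Let $U(\mu)$ be the supremum of $\mathbb E\sum_t\mathrm{gap}_\phi(\mu_{t-1}(z_t),\nu_t(z_t))$ over dyadic martingales started at $\mu$ and predictable points. By Lemma 14, $0\le U\le C\eta$. Prepending one step shows that $\mu\mapsto U(\mu)+\phi(\mu(z))$ is midpoint concave for each $z$. Being bounded, it is concave.

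For a score vector $x\in\mathbb R^{\mathcal H}$, define

$$\Psi(x)=\sup_\mu\{\langle\mu,x\rangle+\kappa U(\mu)\}\ \ge\ \max_hx(h).$$

Fix $x$ and $z$, and identify $z$ with the vector $(h(z))_h$. Let $G(s)$ be the same supremum restricted to $\mu(z)=s$, replaced by its upper semicontinuous hull. Let $g\in[-1,1]$ maximize $G$. Since $G+\kappa\phi$ is concave and $\phi$ is differentiable,

$$G(s)\le G(g)-\kappa D_\phi(s,g),\qquad D_\phi(s,g)=\phi(s)-\phi(g)-\phi'(g)(s-g).$$

Hence, for $y=\pm1$,

$$\Psi(x+yz)\le\Psi(x)+yg+\sup_{|s|\le1}\{|s-g|-\kappa D_\phi(s,g)\}.$$

The last supremum is always at most $1/(2\kappa\eta)$, because $\phi''\ge\eta$ on $[-1,1]$. If $|g|\le\rho/2$, it is at most $1/(2\kappa)$, because $D_\phi(s,g)\ge\phi_{\rho/2}(s-g)$ and $\kappa\ge2/\rho$. In all cases it is therefore at most

$$\frac1{2\kappa}+\frac{2g^2}{\kappa\eta\rho^2}\le\frac1{2\kappa}+\frac{\lambda g^2}4,$$

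where we used $\sqrt\eta\,\rho^2\ge\rho^3=4/\theta$. Since $\cosh u\ge e^{u^2/4}$ for $|u|\le1$, a fair label satisfies

$$\mathbb E_y\,e^{-\lambda\Psi(x+yz)}\ge e^{-\lambda\Psi(x)-\lambda/(2\kappa)}.$$

Iterating along the tree gives

$$-\log\mathbb E_{\mathbf z}e^{-\lambda M_T}\le\lambda\Big(\Psi(0)+\frac T{2\kappa}\Big)\le C\theta\sqrt\eta\le C'\theta^{1-\gamma/6}.$$

By (4), the theorem holds with $c=\gamma/6$. ∎
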